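# The Worst-Case Loss of Convex-Hull Filtering with Trusted Agents Is Exponential in the Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—The algorithm RDO-T of Zhao, He and Wang tolerates any number of adversarial agents by accepting only values that lie between trusted ones. Its decision variable is scalar, and its guarantee is that an attack can at worst reweight the costs of the trusted agents. We ask what remains of this guarantee in $\mathbb R^m$, with a convex hull in place of the interval. For nonnegative convex costs, any fixed reweighting that an attack can impose leaves the trusted agents' objective within a factor $K$ of its minimum, where $K>1$ depends only on the network. An attacker who changes the weights over time does far more damage. On every network with a connected dominating set of at least two trusted agents and at least one other agent, the asymptotic factor lies between $K^{\lceil m/2\rceil}$ and $K^{13m}$. Here the worst case is taken over costs, attacks and sets of compromised agents. On three agents, one attacker that merely repeats trusted states forces a factor arbitrarily close to $2^m$ infinitely often. The upper bound needs no strong convexity. It follows from a geometric fact: a sequence in $\mathbb R^m$ whose steps never move away from earlier points has at most $13m$ steps. Two local modifications remove the dependence on the dimension.**

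***Index Terms*—Distributed Optimization, Adversarial Attacks, Trusted Agents, Approximation Ratio, Dimension Dependence**

## I. Introduction

In distributed optimization, agents minimize a sum of private costs by exchanging estimates with their neighbors. One compromised agent can steer the standard algorithms anywhere, so resilient algorithms filter the estimates that they receive. Filtering cannot remove the attacker's influence entirely, and the main task of the analysis is to measure what is left.

For a scalar variable, this influence has a simple description. The local filtering dynamics of Sundaram and Gharesifard approach the convex hull of the local minimizers [2]. The algorithms of Su and Vaidya reach minimizers of weighted averages of the uncompromised costs [3]. Both require a bound on the number of attackers. Building on the consensus protocol of [4], Zhao, He and Wang [1] removed that requirement by protecting a connected dominating set of agents. Their algorithm, RDO-T, is analyzed through a set $Y(\mu,\nu)$ of weighted minimizers in which *every* trusted agent has weight at least $\mu$. This has a useful consequence: each point of the set minimizes the trusted agents' total cost up to a constant factor.

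For vector variables and general costs, the guarantees of Kuwaranancharoen, Xin and Sundaram [5], [6] place the states in a ball that contains the optimum. A ball gives no multiplicative bound on the cost unless the conditioning is controlled. By contrast, the filter of RDO-T, its transition matrices and the set $Y(\mu,\nu)$ all make sense in any dimension. One might therefore expect the constant factor to carry over. This leads to the question of this paper: *can an attacker who only reweights the trusted costs do more harm by changing the weights over time than by choosing them once, and how much more?*

The closest results that we know concern the last iterate of the subgradient method. It loses a logarithmic factor in high dimension [7], [8]. Beretta, Cesari, Colomboni and Paudice [10] recently found the sharp dependence on the dimension for constant stepsizes, answering a question of Koren and Segal [9]. In that setting the objective is fixed and the loss is a discretization effect. The loss studied here is multiplicative, persists as the stepsize vanishes, and occurs even for quadratic costs. Our contributions are the following.

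1. For nonnegative convex costs satisfying Assumption 2, we bound the asymptotic loss of vector RDO-T by $K^{13m}$ under every attack. Here $m$ is the dimension and $K$ is the worst-case loss from a fixed reweighting.
2. We show that exponential growth occurs on every network satisfying Assumption 1. If all untrusted agents are compromised, they can force any factor below $K^{\lceil m/2\rceil}$ for suitable costs. On a three-agent network, the states leave the set of weighted minimizers already in the plane.
3. We show that averaging the iterates reduces the factor to at most $K^2$ in every dimension. Damping the changes of the mixing weights restores the weighted-minimizer guarantee itself.

Section II states the model and the problem. Section III presents the results, and Section IV works out two examples. Section V discusses limitations, and Section VI concludes. Proofs are in the Appendix.

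## II. Preliminaries and Problem Formulation

### A. Network Model

We use the model of [1]. The agents are the vertices of an undirected graph $G=(V,E)$, and $N_i$ is the neighbor set of agent $i$. They are divided into trusted agents $V_t$, normal agents $V_n$ and adversarial agents $V_a$. Agents outside $V_t$ are called *untrusted*. Every agent knows which of its neighbors are trusted.

***Assumption 1:*** The trusted agents induce a connected subgraph, and every untrusted agent has a trusted neighbor. There are $n_2\ge2$ trusted agents and at least one untrusted agent.

Let $S_i$ consist of $i$ and its trusted neighbors. Let $a_i$ be the number of untrusted neighbors of $i$. Put
$$\delta_i=\frac1{|N_i|+1}=\frac1{|S_i|+a_i},\qquad \varphi=\min_i\delta_i .$$
We write $G_a$ for the network with two adjacent trusted agents and $a\ge 1$ untrusted agents, each adjacent to both trusted agents. Thus $G_1$ is a triangle.

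### B. Distributed Optimization under Adversarial Attacks

Each agent $i\in V_t\cup V_n$ has a cost $f_i:\mathbb R^m\to\mathbb R$ and a state $x_i(k)\in\mathbb R^m$. Norms are Euclidean.

***Assumption 2:*** Each $f_i$ is nonnegative, convex and continuously differentiable, with a nonempty bounded set of minimizers. Moreover, $\|\nabla f_i\|^2\le L(1+f_i)$ for some constant $L$.

Nonnegativity can be arranged by subtracting $\min f_i$. The growth condition covers both quadratic costs and the bounded gradients of [1]. Throughout, the stepsizes $\alpha_k>0$ are nonincreasing, tend to zero and have infinite sum.

**Attack model:** Adversarial agents know the network, the costs and the current states, and they may cooperate. A *Byzantine* agent may send different vectors to different neighbors. A *malicious* agent sends the same vector to all of them.

### C. Problem of Interest

Every untrusted agent may be compromised, so we measure performance by the trusted agents' objective
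$$J(x)=\sum_{i\in V_t}w_if_i(x),\qquad w_i=\frac{|S_i|}{\sum_{j\in V_t}|S_j|}.$$
This is the function that RDO-T minimizes when no untrusted value is accepted. Let $x^*$ be a minimizer and $J^*=J(x^*)$. Using uniform weights instead would change all ratios below by at most the factor $\max_{i,j} w_i/w_j$, which does not depend on $m$.

For a given $(G,V_t)$ and a given algorithm, the *worst-case loss* $\rho_m$ is the least constant such that
$$\limsup_{k\to\infty}J(x_i(k))\le\rho_mJ^*,\qquad i\in V_t\cup V_n, \tag{1}$$
for all sets $V_a\subseteq V\setminus V_t$, all costs on $\mathbb R^m$ satisfying Assumption 2, all initial states and all attacks. We want to know whether $\rho_m$ is finite for RDO-T, and how it grows with $m$.

Theorem 1 of [1] is stated in terms of a limit of the states. We work with limit points, since a switching attack can prevent convergence, as observed for local filtering in [2]. Our proofs do not use that theorem.

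## III. Main Results

### A. Algorithm Design

Algorithm 1 coincides with the iteration of RDO-T when $m=1$.

**Algorithm 1 (vector RDO-T).** At iteration $k$, each agent $i\in V_t\cup V_n$ does the following.

1. It forms the set $R_i(k)$ of those $j\in N_i\cup\{i\}$ whose reported vector $x_{ji}(k)$ lies in $\operatorname{conv}\{x_l(k):l\in S_i\}$.
2. It sets
$$x_i(k+1)=\frac1{|R_i(k)|}\sum_{j\in R_i(k)}x_{ji}(k)-\alpha_k\nabla f_i(x_i(k)). \tag{2}$$

***Remark 1:*** Our results and proofs are unchanged if vectors outside the hull are projected onto it rather than discarded. Filtering each coordinate separately is unsafe: Section IV shows that the states can then diverge.

### B. Optimality of Vector RDO-T

*1) Transition Matrices:* As in [1] and [11], we first express the update through uncompromised states. Let $\mathcal M$ be the set of row stochastic matrices $M$ indexed by $V_t$ with $M_{ij}\ge\delta_i$ for $j\in S_i$ and $M_{ij}=0$ otherwise.

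***Lemma 1:*** Let Assumptions 1 and 2 hold.

i) Under Algorithm 1, every $i\in V_t\cup V_n$ satisfies
$$x_i(k+1)=\sum_{j\in S_i}M_{ij}(k)x_j(k)-\alpha_k\nabla f_i(x_i(k)), \tag{3}$$
with coefficients $M_{ij}(k)\ge\delta_i$ that sum to one. In particular, the trusted rows form a matrix $M(k)\in\mathcal M$.

ii) In any iteration of the form (3), the states are bounded and $x_i(k)-x_j(k)\to0$ for all $i,j\in V_t\cup V_n$.

iii) If all untrusted agents are Byzantine, they can impose any sequence $M(k)\in\mathcal M$.

*Proof:* See Appendix A. ∎

*2) Fixed Reweightings:* Let $B$ be the set of stationary distributions of matrices in $\mathcal M$. It is compact, and its vectors have entries at least $\varphi^d$, where $d$ is the diameter of the trusted subgraph. The matrix with uniform rows shows that $w\in B$. Define
$$g_\beta=\sum_{i\in V_t}\beta_if_i,\qquad Y=\bigcup_{\beta\in B}\arg\min g_\beta,\qquad K=\max_{\beta\in B}\ \max_{i,j\in V_t}\frac{\beta_i/w_i}{\beta_j/w_j}.$$
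Thus $Y$ is contained in the set $Y(\varphi^d,n_2)$ of [1]. With $c_\beta=\min_i\beta_i/w_i\in[1/K,1]$, nonnegativity gives
$$c_\beta J\le g_\beta\le Kc_\beta J. \tag{4}$$
Hence, in every dimension,
$$J(x)\le KJ^*\qquad\text{for all }x\in Y. \tag{5}$$

We always have $K>1$. Take a trusted $i$ with $a_i>0$, give it the off-diagonal weights $\delta_i$, and keep the other rows uniform. By detailed balance, the stationary weights are proportional to $|S_i|+a_i$ at $i$ and to $|S_j|$ at $j\ne i$. So $K\ge1+a_i/|S_i|$.

On $G_a$, the entries $M_{12}$ and $M_{21}$ range over $[\frac1{a+2},\frac{a+1}{a+2}]$, and $\beta_1/\beta_2=M_{21}/M_{12}$. Therefore $K=a+1$.

*3) Limit Trajectories:* We pass to continuous time by the differential inclusion method of [12].

***Definition 1:*** A *limit trajectory* is a bounded Lipschitz curve $x:(-\infty,0]\to\mathbb R^m$ such that $\dot x(t)=-\nabla g_{\beta(t)}(x(t))$ almost everywhere, for some measurable $\beta(t)\in B$.

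Let $t_k=\sum_{l<k}\alpha_l$. Put $\mathbf x_i(t)=x_i(k)$ and $\mathbf M(t)=M(k)$ for $t\in[t_k,t_{k+1})$.

***Lemma 2:*** Let Assumptions 1 and 2 hold, and consider an iteration of the form (3). Every sequence $s_n\to\infty$ has a subsequence along which all the curves $\mathbf x_i(s_n+\cdot)$ converge locally uniformly to one limit trajectory. If $\mathbf M(s_n+\cdot)$ converges uniformly on an interval to a constant matrix $M$, then $\beta(t)$ is the stationary distribution of $M$ almost everywhere on that interval.

*Proof:* See Appendix B. ∎

By convexity and (4), a limit trajectory satisfies, for every $z\in\mathbb R^m$,
$$\frac{d}{dt}\frac{\|x(t)-z\|^2}2\le g_{\beta(t)}(z)-g_{\beta(t)}(x(t))\le c_{\beta(t)}\big[KJ(z)-J(x(t))\big]. \tag{6}$$
If $\beta(\cdot)$ equals a constant $\beta$ on $[t-T,t]$, then $g_\beta(x(\cdot))$ is nonincreasing there. Integrating the first inequality in (6) then gives
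$$g_\beta(x(t))\le g_\beta(z)+\frac{\|x(t-T)-z\|^2}{2T}. \tag{7}$$
In particular, if the weights are constant on $(-\infty,t]$, then $x(t)$ minimizes $g_\beta$.

*4) The Upper Bound:* By (6), the trajectory never moves away from a point that is $K$ times cheaper than its present position. As in last-iterate analysis [13], we take earlier positions as comparison points. If the cost rises by many factors of $K$, we obtain a long sequence of the following kind.

***Definition 2:*** Points $p_0,\dots,p_r$ form a *returning sequence with $r$ steps* if each step $v_l=p_{l+1}-p_l$ is nonzero and
$$\|p_{l+1}-p_j\|\le\|p_l-p_j\|\qquad\text{for }0\le j<l<r.$$

The progress of step $l$ toward a point $z$ is
$$h_l(z)=\frac{\|p_l-z\|^2-\|p_{l+1}-z\|^2}2=\Big\langle v_l,\ z-\frac{p_l+p_{l+1}}2\Big\rangle .$$
The steps may have very different lengths, and they need not be orthogonal. They nevertheless obey an inequality of Bessel type.

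***Lemma 3:*** If a returning sequence satisfies $h_l(z)\ge0$ for all $l$, then
$$\sum_{l=0}^{r-1}\frac{h_l(z)^2}{\|v_l\|^2}\le\|p_0-z\|^2 .$$

***Lemma 4:*** A returning sequence in $\mathbb R^m$ has at most $13m$ steps.

*Proof:* Both lemmas are proved in Appendix C. ∎

***Theorem 1:*** Let Assumptions 1 and 2 hold. Under Algorithm 1, for every set of adversarial agents and every attack,
$$\limsup_{k\to\infty}J(x_i(k))\le K^{13m}J^*,\qquad i\in V_t\cup V_n .$$
If $m=1$, the factor can be replaced by $K$.

*Proof:* See Appendix D. ∎

*5) The Lower Bound:* The attacker exploits coordinates that move at different speeds. It holds one weight vector until all coordinates settle. It then holds another for a time so short that the slowest coordinate barely moves, and continues in this way.

***Lemma 5:*** Let Assumption 1 hold, and let all untrusted agents be Byzantine. Let $\hat f_i$, $i\in V_t$, be strictly convex and satisfy Assumption 2. Fix $\beta^1,\dots,\beta^m\in B$ and put $\hat g_j=\sum_i\beta_i^j\hat f_i$. Let $U^1$ minimize $\hat g_1$. For $j\ge2$, let $U^j$ minimize $\hat g_j$ among the points that share their first $j-1$ coordinates with $U^{j-1}$.

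For $0<\varepsilon<1$, put $D=\operatorname{diag}(\varepsilon,\dots,\varepsilon^m)$ and $f_i(x)=\hat f_i(D^{-1}x)$. There is an attack under which the states of Algorithm 1 have a limit point $x^\varepsilon$, the same for all initial states. Moreover, $D^{-1}x^\varepsilon\to U^m$ as $\varepsilon\to0$.

***Theorem 2:*** Let Assumption 1 hold, and let all untrusted agents be Byzantine.

i) For every $\rho<K^{\lceil m/2\rceil}$, there are smooth costs with bounded gradients, satisfying Assumption 2 and $J^*>0$, and an attack on Algorithm 1 such that, from every initial state,
$$\limsup_{k\to\infty}J(x_i(k))\ge\rho J^*,\qquad i\in V_t .$$

ii) The same conclusion holds with strongly convex quadratic costs and $\rho=4^{-m}K^{\lceil m/2\rceil}$.

iii) On $G_a$, the number $K^{\lceil m/2\rceil}$ can be replaced by $(a+1)^m$ in i) and ii). Malicious agents suffice, and each of their messages is the current state of a trusted agent.

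*Proof:* Lemma 5 and Theorem 2 are proved in Appendix E. ∎

Together, the two theorems answer the question of Section II-C.

***Corollary 1:*** On every network satisfying Assumption 1, Algorithm 1 has $\rho_1=K$ and
$$K^{\lceil m/2\rceil}\le\rho_m\le K^{13m}\qquad\text{for all }m\ge1 .$$

***Remark 2:*** Thus $\log\rho_m$ equals $m\log\rho_1$ up to absolute constant factors. The topology, the placement of trusted agents and the number of potential attackers enter only through the scalar loss $\rho_1$. On $G_a$ in a fixed dimension, the loss is at least $(a+1)^m$, whereas a fixed reweighting loses at most $a+1$.

### C. Removing the Dependence on the Dimension

The attack relies on rapid changes of the weights, and its effect is brief. Each property suggests a defense that needs no additional communication.

**Algorithm 2 (damped RDO-T).** Fix $\gamma_k\in[0,1]$ with $\gamma_k/\alpha_k\to0$. Normal agents run Algorithm 1. Each trusted agent $i$ stores a row $M_i(k)$, initially uniform on $S_i$, and does the following.

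1. It writes each accepted untrusted vector as a convex combination of the states in $S_i$. This gives the row $\widehat M_i(k)$ that Algorithm 1 would use.
2. It updates its state by (3), using the stored row $M_i(k)$.
3. It sets $M_i(k+1)=(1-\gamma_k)M_i(k)+\gamma_k\widehat M_i(k)$.

One may take $\sum_k\gamma_k=\infty$, so that the stored weights never stop responding to untrusted neighbors.

***Theorem 3:*** Let Assumptions 1 and 2 hold. The following statements hold for every dimension, every attack and every $i\in V_t\cup V_n$.

i) Under Algorithm 1, the averages $\bar x_i(k)=t_k^{-1}\sum_{l<k}\alpha_lx_i(l)$ satisfy $\limsup_kJ(\bar x_i(k))\le K^2J^*$.

ii) Under Algorithm 2, the agents reach consensus and every limit point of $x_i(k)$ lies in $Y$. Hence $\limsup_kJ(x_i(k))\le KJ^*$.

*Proof:* See Appendix F. ∎

## IV. Numerical Examples

Both examples use the triangle $G_1$ and $m=2$, and are computed in closed form. Here $K=2$, and $Y$ equals the set $Y(1/3,2)$ of [1].

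**Leaving the set $Y$:** Write $x=(\varepsilon u_1,\varepsilon^2u_2)$, and take smooth approximations, as in Appendix E, of
$$f_1=|1-u_1|+3.24\,|u_2|,\qquad f_2=1.8\,|u_1-u_2| .$$
The table gives the limiting values as $\varepsilon$, and then the smoothing parameter, tend to zero.

| Attacker | Function descended | Point $u$ reached | $J/J^*$ |
|---|---|---|---|
| is filtered out | $f_1+f_2$ | $(0,0)$ | $1$ |
| repeats $x_1(k)$ for a long time | $2f_1+f_2$ | $(1,0)$ | $1.8$ |
| then repeats $x_2(k)$ briefly | $f_1+2f_2$, in $u_2$ only | $(1,1)$ | $3.24$ |

By (5), the last point is outside $Y$. In dimension $20$, Theorem 2 gives costs for which the ratio exceeds $10^6$. For those same costs, Algorithm 2 keeps the asymptotic ratio at most $2$.

**Coordinatewise filtering:** Let $\xi_1=(-2,3)$ and $\xi_2=(3,-2)$. Let $f_i$ be the Moreau envelope of $\max\{\langle\xi_i,x\rangle,\|x\|/10\}$. Both costs satisfy Assumption 2 and are minimized only at the origin. Far from the origin, in a cone around $(1,1)$, we have $\nabla f_i=\xi_i$.

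Suppose that RDO-T is run on each coordinate separately. Let the attacker broadcast the first coordinate of $x_1(k)$ and the second coordinate of $x_2(k)$. Both trusted agents then compute the average
$$z(k)=\tfrac13\operatorname{diag}(2,1)\,x_1(k)+\tfrac13\operatorname{diag}(1,2)\,x_2(k).$$
If both start at $(R,R)$ with $R$ large, induction gives $x_i(k+1)=z(k)-\alpha_k\xi_i$ and $z(k+1)=z(k)+\frac{\alpha_k}3(1,1)$. The states diverge. So the finiteness in Theorem 1 depends on the hull filter. Related failures of the coordinatewise trimmed mean are studied in [14].

## V. Discussions

**Conditioning:** The costs in Theorem 2 are badly conditioned, and this is necessary for a large loss. Suppose that $J$ is $\sigma$-strongly convex with a $\kappa\sigma$-Lipschitz gradient. Then (6) with $z=x^*$ confines every limit trajectory to the ball $\frac\sigma2\|x-x^*\|^2\le(K-1)J^*$. The loss is therefore at most $1+(K-1)\kappa$. This ball estimate is unbounded as $\kappa\to\infty$, whereas Theorem 1 is uniform in $\kappa$.

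**The Price of Listening:** Trusted agents could ignore all untrusted neighbors and suffer no loss, an option discussed in [1, Remark 4]. They would then also ignore every normal agent. Our results measure the risk of listening. They do not measure its benefit when no attack takes place.

**Remaining Gaps:** We have not determined the best constants in the exponents of Corollary 1. For quadratic costs, our lower bound grows exponentially only when $K>16$, or when $a\ge4$ on $G_a$. Quadratic costs with smaller $K$ remain open.

## VI. Conclusion

For a scalar variable, the worst-case loss of RDO-T equals that of a fixed reweighting of the trusted costs. With the convex-hull filter in $\mathbb R^m$, an attacker can compound that loss a number of times proportional to $m$, and no more. This holds on every network satisfying Assumption 1. Averaging the iterates or damping the mixing weights prevents the compounding.

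## References

[1] C. Zhao, J. He, and Q.-G. Wang. Resilient distributed optimization algorithm against adversarial attacks. *IEEE Transactions on Automatic Control*, 2020. DOI 10.1109/TAC.2019.2954363.

[2] S. Sundaram and B. Gharesifard. Distributed optimization under adversarial nodes. *IEEE Transactions on Automatic Control*, 64(3), 2019.

[3] L. Su and N. H. Vaidya. Byzantine-resilient multiagent optimization. *IEEE Transactions on Automatic Control*, 66(5), 2021.

[4] W. Abbas, Y. Vorobeychik, and X. Koutsoukos. Resilient consensus protocol in the presence of trusted nodes. In *Proc. ISRCS*, 2014.

[5] K. Kuwaranancharoen, L. Xin, and S. Sundaram. Scalable distributed optimization of multi-dimensional functions despite Byzantine adversaries. *arXiv:2403.06502*, 2024.

[6] K. Kuwaranancharoen and S. Sundaram. On the geometric convergence of Byzantine-resilient distributed optimization algorithms. *arXiv:2305.10810*, 2023.

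[7] N. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. In *Proc. COLT*, 2019.

[8] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. *arXiv:2307.11134*, 2023.

[9] T. Koren and S. Segal. Open problem: Tight convergence of SGD in constant dimension. In *Proc. COLT*, 2020.

[10] G. Beretta, T. Cesari, R. Colomboni, and A. Paudice. A minimax analysis of the last iterate of the subgradient method in finite dimension. *arXiv:2607.15980*, 2026.

[11] N. Vaidya. Matrix representation of iterative approximate Byzantine consensus in directed graphs. *arXiv:1203.1888*, 2012.

[12] M. Benaïm, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*, 44(1), 2005.

[13] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *Proc. ICML*, 2013.

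[14] T. Boudou, B. Le Bars, N. Gupta, and A. Bellet. Dangerous liaisons of convex learning and non-affine aggregation. *arXiv:2606.28123*, 2026.

[15] N. Alon. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, 18, 2009.

## Appendix

### A. Proof of Lemma 1

i) Every accepted vector is a convex combination of the states in $S_i$. Each of those states is itself accepted, and $|R_i(k)|\le|N_i|+1$. Substituting in (2) gives (3).

ii) A convex function with a nonempty bounded set of minimizers is coercive. Choose $R$ such that $f_i(x)\ge2f_i(0)+1$ for all $i$ whenever $\|x\|\ge R$. For such $x$ and $0<s\le1/L$,
$$\|x-s\nabla f_i(x)\|^2\le\|x\|^2-2s\big(f_i(x)-f_i(0)\big)+s\big(1+f_i(x)\big)\le\|x\|^2 .$$
For $\|x\|\le R$ and the same $s$, the norm $\|x-s\nabla f_i(x)\|$ is at most some constant $R'$.

By (3), $x_i(k+1)$ is a convex combination of other states and of $x_i(k)-s\nabla f_i(x_i(k))$, where $s=\alpha_k/M_{ii}(k)\le\alpha_k/\varphi$. Hence $\max\{R',\max_i\|x_i(k)\|\}$ is eventually nonincreasing. The states, and with them the gradients, are bounded.

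Any product of $n_2$ matrices in $\mathcal M$ has all entries at least $\varphi^{n_2}$. So every $n_2$ iterations, the diameter of the set of trusted states contracts by the factor $1-\varphi^{n_2}$, up to an additive error $O(\alpha_k)$. The diameter therefore tends to zero, and $x_j(k+1)-x_j(k)\to0$ for trusted $j$.

A normal agent $i$ has a trusted neighbor, so $M_{ii}(k)\le1-\varphi$. For any trusted $j$,
$$\|x_i(k+1)-x_j(k+1)\|\le(1-\varphi)\|x_i(k)-x_j(k)\|+o(1).$$
This proves consensus.

iii) Let $M\in\mathcal M$. If $a_i=0$, row $i$ is necessarily uniform. Otherwise, the numbers $b_j=(M_{ij}/\delta_i-1)/a_i$, $j\in S_i$, are nonnegative and sum to one. Let every untrusted neighbor of $i$ send $\sum_jb_jx_j(k)$. These vectors are accepted, and (2) becomes (3) with row $i$ of $M$. ∎

### B. Proof of Lemma 2

By compactness and a diagonal argument, there are probability vectors $\psi(k)$ on $V_t$ with $\psi(k)^{\mathrm T}=\psi(k+1)^{\mathrm T}M(k)$ for all $k$. Their entries are at least $\varphi^{n_2}$. The point $y(k)=\sum_i\psi_i(k)x_i(k)$ satisfies
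$$y(k+1)=y(k)-\alpha_k\sum_{i\in V_t}\psi_i(k+1)\nabla f_i(x_i(k)). \tag{8}$$
Let $\mathbf y$ interpolate the values $y(k)$ linearly between the times $t_k$. It is bounded and Lipschitz, and $\mathbf x_i(t)-\mathbf y(t)\to0$ by Lemma 1.

For $t\in[t_k,t_{k+1})$, put $\mathbf q_{ij}(t)=\psi_i(k+1)M_{ij}(k)$. This matrix has row sums $\psi(k+1)$ and column sums $\psi(k)$.

Pass to a subsequence along which $\mathbf y(s_n+\cdot)$ converges locally uniformly to a curve $x$, and $\mathbf q(s_n+\cdot)$ converges weak-$*$ on bounded intervals to some $q$. Put $\beta_i(t)=\sum_jq_{ij}(t)$. The gradients $\nabla f_i(\mathbf x_i(s_n+\cdot))$ converge locally uniformly to $\nabla f_i(x(\cdot))$. Hence the integrated form of (8) passes to the limit and gives $\dot x=-\nabla g_{\beta(t)}(x)$ almost everywhere.

Linear constraints survive weak-$*$ limits. So, almost everywhere, $\beta(t)$ is a probability vector with entries at least $\varphi^{n_2}$, and the matrix $[q_{ij}(t)/\beta_i(t)]$ lies in $\mathcal M$.

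The stepsizes are nonincreasing, so summation by parts gives
$$\Big|\sum_{l=k}^{k'}\alpha_l\big(\psi_i(l+1)-\psi_i(l)\big)\Big|\le\alpha_k\qquad\text{for all }k'\ge k .$$
Thus the difference between the $i$th row sum and the $i$th column sum of $q$ integrates to zero over every interval. It vanishes almost everywhere. This says that $\beta(t)$ is stationary for $[q_{ij}(t)/\beta_i(t)]$, so $\beta(t)\in B$.

Finally, if $\mathbf M(s_n+\cdot)\to M$ uniformly on an interval, then $q_{ij}=\beta_iM_{ij}$ almost everywhere on it. Hence $\beta(t)$ is the unique stationary distribution of $M$ there. ∎

### C. Proofs of Lemmas 3 and 4

*Proof of Lemma 3:* Translate so that $p_r=0$. Define
$$c_l=\max_{j\le l}\frac{h_j(z)}{\|v_j\|^2},\qquad c_{-1}=0,\qquad e_l=c_l-c_{l-1}\in[0,c_l].$$
If $e_l>0$, then $c_l\|v_l\|^2=h_l(z)$. Consequently, for every $l$,
$$e_l\|v_l\|^2\le h_l(z). \tag{9}$$
Put
$$X=\sum_lc_lh_l(z),\qquad u=\sum_lc_lv_l=-\sum_je_jp_j .$$
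The sum in the lemma is at most $X$, so it suffices to bound $X$.

We first bound $u$. Since $c_i=\sum_{j\le i}e_j$,
$$\sum_{i<l}c_iv_i+\frac{c_lv_l}2=\sum_{j\le l}e_j\Big(\frac{p_l+p_{l+1}}2-p_j\Big).$$
Take the inner product with $2c_lv_l$ and sum over $l$. This gives
$$\|u\|^2=-2\sum_{j\le l}e_jc_lh_l(p_j).$$
Definition 2 says that $h_l(p_j)\ge0$ for $j<l$, while $h_l(p_l)=-\|v_l\|^2/2$. By (9),
$$\|u\|^2\le\sum_le_lc_l\|v_l\|^2\le X. \tag{10}$$

Next, let $d_0=\|p_0-z\|$ and $d_r=\|z\|\le d_0$. Telescoping gives
$$X=\sum_je_j\sum_{l\ge j}h_l(z)=\sum_je_j\frac{\|p_j-z\|^2-\|z\|^2}2=\frac12\sum_je_j\|p_j\|^2+\langle u,z\rangle .$$
By Definition 2, $\|p_j\|=\|p_r-p_j\|\le\|v_j\|$. So (9) bounds the first term on the right by $\frac12\sum_jh_j(z)=(d_0^2-d_r^2)/4$. With (10),
$$X\le\frac{d_0^2-d_r^2}4+d_r\sqrt X .$$
Hence $(\sqrt X-d_r/2)^2\le d_0^2/4$, and $\sqrt X\le(d_0+d_r)/2\le d_0$. ∎

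*Proof of Lemma 4:* Let $\hat v_l=v_l/\|v_l\|$, and put $b_{jl}=h_l(p_j)/\|v_l\|\ge0$ for $j<l$. The points $p_{j+1},\dots,p_r$ form a returning sequence. Applying Lemma 3 to it with $z=p_j$ gives
$$\sum_{l>j}b_{jl}^2\le\|v_j\|^2 . \tag{11}$$

For $l\ge j+2$, we have $\langle v_j,\hat v_l\rangle=b_{j+1,l}-b_{jl}$. Both terms are nonnegative, so
$$\langle v_j,\hat v_l\rangle^2\le b_{j+1,l}^2+b_{jl}^2 .$$
For $l=j+1$, we use $\langle v_j,\hat v_l\rangle^2\le\|v_j\|^2$. Also,
$$\|v_{j+1}\|\le\|p_{j+2}-p_j\|+\|v_j\|\le2\|v_j\| .$$
Combining these bounds with (11), for $j\le r-2$,
$$\sum_{l>j}\langle v_j,\hat v_l\rangle^2\le2\|v_j\|^2+\|v_{j+1}\|^2\le6\|v_j\|^2 .$$

The Gram matrix $\Gamma$ of $\hat v_0,\dots,\hat v_{r-1}$ therefore has $\operatorname{tr}\Gamma=r$ and $\operatorname{tr}\Gamma^2\le r+2\cdot6r=13r$. Its rank is at most $m$. We finish with the standard trace bound on rank (see [15]): the Cauchy–Schwarz inequality for the nonzero eigenvalues gives $r^2\le m\operatorname{tr}\Gamma^2\le13mr$. ∎

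### D. Proof of Theorem 1

By Lemmas 1 and 2, the states are bounded, and each of their limit points equals $x(0)$ for some limit trajectory $x$. It suffices to bound $J(x(0))$.

Fix $\eta>0$, put $\ell_j=K^j(J^*+\eta)$, and suppose that $J(x(0))>\ell_{13m}$. There is a time at which $J(x(t))\le\ell_1$. Otherwise, (6) would give $\frac d{dt}\frac12\|x-x^*\|^2\le-\eta$ almost everywhere on $(-\infty,0]$, contradicting boundedness.

For $1\le j\le13m$, let $\tau_j$ be the last time at which $J(x(t))\le\ell_j$. Put $\tau_{13m+1}=0$. By continuity, these times are strictly increasing. For $j\le 13m$, we have $J(x(\tau_j))=\ell_j$ and $J(x(t))\ge\ell_j$ on $[\tau_j,0]$.

Set $p_0=x^*$ and $p_j=x(\tau_j)$ for $j\ge1$. These points have different costs, so they are distinct. If $j<l\le13m$ and $t\ge\tau_l$, then
$$J(x(t))\ge\ell_l\ge KJ(p_j).$$
By (6), the distance from $x(t)$ to $p_j$ is nonincreasing on $[\tau_l,0]$. Hence $p_0,\dots,p_{13m+1}$ is a returning sequence with $13m+1$ steps, contradicting Lemma 4. Letting $\eta\to0$ proves the bound.

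Now let $m=1$, and suppose that $J(x(0))>KJ^*$. By symmetry, assume $x(0)>x^*$. The set $\{x>x^*:J(x)>KJ^*\}$ is an open half-line on which $J$ is increasing. By (6), the trajectory decreases while it is in this half-line, so it cannot enter from outside. Thus $x(t)\ge x(0)$ for all $t\le0$. Then (6) gives
$$\frac d{dt}\frac{(x-x^*)^2}2\le-\frac{J(x(0))-KJ^*}K<0$$
almost everywhere on $(-\infty,0]$. This again contradicts boundedness. ∎

### E. Proofs of Lemma 5 and Theorem 2

*Proof of Lemma 5:* The costs $f_i$ satisfy Assumption 2, with a larger $L$. Choose $M^j\in\mathcal M$ with stationary distribution $\beta^j$.

The attack runs in cycles on the time axis $t$. Cycle $n$ holds $M^1$ for time $n$. It then holds $M^j$ for time $T_j=\varepsilon^{2j-1}$, for $j=2,\dots,m$ in turn. At iteration $k$, the attackers impose the matrix scheduled for time $t_k$, as Lemma 1 iii) allows.

Apply Lemma 2 with $s_n$ equal to the end of cycle $n$. Since $\alpha_k\to0$, the limit trajectory has weights $\beta^1$ on an initial half-line, followed by weights $\beta^j$ for time $T_j$. Let $DW^j$ be its position at the end of stage $j$. By (7), $W^1=U^1$. Gradient flows of convex functions are unique, so $x^\varepsilon=DW^m$ does not depend on the initial states. It is a limit point of the states.

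We show by induction that $W^j\to U^j$ as $\varepsilon\to0$. Suppose that $W^{j-1}\to U^{j-1}$. During stage $j$, the integral $\int\|\dot x\|^2dt$ equals the decrease of $g_{\beta^j}$, which is at most $\hat g_j(W^{j-1})=O(1)$. So $x$ moves a distance $O(\sqrt{T_j})$. For each coordinate $l<j$,
$$|W^j_l-W^{j-1}_l|=O(\varepsilon^{j-l-1/2})\to0 .$$

Let $Z$ agree with $W^{j-1}$ in the first $j-1$ coordinates and with $U^j$ in the others. Then $Z\to U^j$ and $\|DW^{j-1}-DZ\|^2=O(\varepsilon^{2j})$. By (7),
$$\hat g_j(W^j)\le\hat g_j(Z)+O(\varepsilon)\to\hat g_j(U^j).$$
By coercivity, $W^j$ stays bounded. Each of its cluster points shares its first $j-1$ coordinates with $U^{j-1}$ and has value at most $\hat g_j(U^j)$. By strict convexity, it equals $U^j$. ∎

*Proof of Theorem 2:* Label two trusted agents $1$ and $2$ so that some $\beta^+\in B$ has
$$\frac{\beta^+_1/w_1}{\beta^+_2/w_2}=K .$$
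Let $\beta^-\in B$ maximize the reciprocal ratio, and call the maximum $K'$. Since $w\in B$, we have $K'\ge1$. Put $(\beta^j,K_j)=(\beta^+,K)$ for odd $j$ and $(\beta^j,K_j)=(\beta^-,K')$ for even $j$. Then
$$P:=K_1\cdots K_m\ge K^{\lceil m/2\rceil}.$$

For $u\in\mathbb R^m$, set $u_0=1$ and $u_{m+1}=0$. Call $\Delta_s=u_s-u_{s+1}$ the *drop on link $s$*, for $0\le s\le m$. The drops are arbitrary reals with sum one. For $p\in\{1,2\}$ and $\theta\in(0,1]$, let $\lambda_s=\theta^sK_1\cdots K_s$, with $\lambda_0=1$, and define
$$w_1\hat f_1=\sum_{s\text{ even}}\lambda_s|\Delta_s|^p,\qquad w_2\hat f_2=\sum_{s\text{ odd}}\lambda_s|\Delta_s|^p .$$
The other trusted costs are zero for now. Thus $\hat J=\sum_iw_i\hat f_i=\sum_s\lambda_s|\Delta_s|^p$.

In the minimization that defines $U^j$, the drops on links $j-1,\dots,m$ are free, subject to having sum $u_{j-1}$. Up to a common positive factor, the coefficient of link $s$ in $\hat g_j$ is $K_j\lambda_s$ if $s\equiv j-1\pmod 2$, and $\lambda_s$ otherwise. Call this coefficient the *price* of the link.

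i) Take $p=1$ and $K^{-1/2}<\theta<1$. Then $\lambda_1>\lambda_0$ and $\lambda_{s+2}>\lambda_s$ for all $s$. When the drops sum to one and the cheapest link is unique, the unique minimizer puts the whole drop on that link. In particular, $\min\hat J=1$.

In stage $j$, the cheapest free link is $j$. Indeed, $\lambda_j=\theta K_j\lambda_{j-1}<K_j\lambda_{j-1}$, and prices increase within each parity class. By induction, $U^j$ consists of $j$ ones followed by zeros. Hence $\hat J(U^m)=\theta^mP$.

Now replace each $|\Delta_s|$ by $\sqrt{\Delta_s^2+\eta^2}$, and add $\eta\sqrt{1+\|u\|^2}$ to every trusted cost. The new costs are smooth, positive and strictly convex. They have bounded gradients and satisfy Assumption 2. They dominate the old costs and converge to them locally uniformly as $\eta\to0$.

The old functions $\hat g_j$ and $\hat J$ are coercive, and the old minimizers $U^j$ are unique. So, by induction on $j$, the new points $U^j$ converge to the old ones, and the new minimum of $\hat J$ tends to $1$.

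Given $\rho<P$, choose $\theta$ close to $1$, then $\eta$ small, and then $\varepsilon$ small in Lemma 5. The change of variables preserves the minimum value and the boundedness of gradients. We obtain $J(x^\varepsilon)>\rho J^*$.

ii) Take $p=2$ and $\theta=1$. A weighted sum of squares with a prescribed total drop is minimized by drops inversely proportional to the prices. In stage $j$, links $j-1$ and $j$ both have price $\lambda_j$. So link $j-1$ receives at most half of the total $u_{j-1}$, and $u_j\ge u_{j-1}/2$. Later stages leave $u_j$ unchanged. Therefore
$$\hat J(U^m)\ge\lambda_m(U^m_m)^2\ge4^{-m}P,\qquad \min\hat J=\Big(\sum_s\lambda_s^{-1}\Big)^{-1}<1 .$$
Add $\eta\|u\|^2$ to every trusted cost. As in i), the strict inequality $\hat J(U^m)>4^{-m}P\min\hat J$ survives for small $\eta$. Lemma 5 with small $\varepsilon$ gives the claim.

iii) On $G_a$, we have $K=K'=a+1$, so $P=(a+1)^m$. If all attackers broadcast $x_1(k)$, both rows of $M(k)$ equal $(\frac{a+1}{a+2},\frac1{a+2})=\beta^+$. Broadcasting $x_2(k)$ gives $\beta^-$ in the same way. The attack needs only these two matrices. ∎

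### F. Proof of Theorem 3

i) Fix a run, and let $C$ bound $\frac12\|x_i(k)-x^*\|^2$ along it. Integrate (6) with $z=x^*$ over $[-T,0]$, and use $1/K\le c_\beta\le1$. Every limit trajectory obtained from the run satisfies
$$\frac1T\int_{-T}^0J(x(t))\,dt\le K^2J^*+\frac{KC}T .$$
By Lemma 2, the same bound holds for $\limsup_{s\to\infty}\frac1T\int_{s-T}^sJ(\mathbf x_i(t))\,dt$. Split $[0,t_k]$ into windows of length $T$ and one shorter remainder. Jensen's inequality then gives
$$\limsup_kJ(\bar x_i(k))\le\limsup_k\frac1{t_k}\int_0^{t_k}J(\mathbf x_i(t))\,dt\le K^2J^*+\frac{KC}T .$$
Let $T\to\infty$.

ii) The set $\mathcal M$ is convex, so Algorithm 2 has the form (3). Lemma 1 ii) gives boundedness and consensus.

Suppose that $x_i(k_n)$ converges. Pass to a subsequence along which $M(k_n)$ tends to some $M\in\mathcal M$, and let $s_n=t_{k_n}$. Each entry of $M(k)$ changes by at most $\gamma_k=o(\alpha_k)$ per iteration. Hence $\mathbf M(s_n+\cdot)\to M$ uniformly on bounded intervals.

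By Lemma 2, the limit of $x_i(k_n)$ is the endpoint of a limit trajectory with constant weights $\beta\in B$. By (7), it minimizes $g_\beta$, so it lies in $Y$. The bound on the cost follows from (5). ∎
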